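# The Price of Attaining the Minimum in Tensor Low Cycle Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative-error algorithms for tensor cycle rank [Deng, Gao and Song 2023] compete with the best tensor of cycle rank $k$. That tensor need not exist, because a limit of tensors of cycle rank $k$ can have larger cycle rank. We ask how much output rank a relative-error guarantee needs in order to hold for every input.

We show that $O(k)$ is not enough. For every $k$ and every sufficiently large order, there is an explicit $0/1$ tensor that is a limit of tensors of cycle rank at most $k$ and has cycle rank $\Theta(k^{5/4})$. Thus the bond dimension and the border bond dimension of a tensor ring can be polynomially far apart. For third order tensors, we give a limit of tensors of cycle rank at most $k$ whose cycle rank is $\sqrt{\varphi}\,k+O(1)$, where $\varphi$ is the golden ratio. Both results are unconditional and hold over $\mathbb R$ and $\mathbb C$.

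## 1 Introduction

The inside algorithm for probabilistic grammars contracts three tensors around a triangle. Motivated by its connection to language models, Deng, Gao and Song [DGS23] studied the corresponding notion of tensor rank. Their definition is the case $d=3$ of the following one.

**Definition 1.1 (Cycle rank).** The cycle rank $\operatorname{cr}(A)$ of an order-$d$ tensor $A$ is the least $k$ for which there are $k\times k$ matrices $U^{(j)}_i$, called cores, with
$$A_{i_1,\dots,i_d}=\operatorname{tr}\big(U^{(1)}_{i_1}\cdots U^{(d)}_{i_d}\big).$$
The border cycle rank $\underline{\operatorname{cr}}(A)$ is the least $k$ for which $A$ is a limit of tensors of cycle rank at most $k$.

The algorithm of [DGS23] aims for a tensor $B$ of cycle rank $k$ with
$$\|A-B\|_F^2\le(1+\epsilon)\operatorname{OPT},\qquad \operatorname{OPT}:=\inf_{\operatorname{cr}(A')\le k}\|A-A'\|_F^2. \tag{1}$$
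Its analysis starts from a minimizer, but the infimum is not always attained [LQY12]. If $\operatorname{OPT}>0$, some $B$ of cycle rank at most $k$ still satisfies (1). If $\operatorname{OPT}=0$, then (1) forces $B=A$, however large $\epsilon$ is. This leads to our question.

*How large must the cycle rank of the output be for (1) to be achievable on every input?*

The answer is the quantity
$$\Gamma_d(k):=\max\{\operatorname{cr}(A): A\text{ has order }d\text{ and }\underline{\operatorname{cr}}(A)\le k\}.$$
It is at most $k^2$ (Fact 4.1). Non-attainment shows only that it exceeds $k$.

### 1.1 Our Result

Our main result rules out any constant-factor repair that works for all orders.

**Theorem 1.2 (Polynomial gap, informal version of Theorem 5.4).** For every $k\ge2$ and every $d\ge\exp(Ck^{5/4}\log k)$, where $C$ is an absolute constant,
$$\Gamma_d(k)=\Omega(k^{5/4}).$$

At order three, the setting of [DGS23], output rank $k+o(k)$ already fails. Let $\varphi=(1+\sqrt5)/2$, so $\sqrt\varphi\approx1.272$.

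**Theorem 1.3 (Third order gap, informal version of Theorem 6.2).** For every $k\ge 2$,
$$\Gamma_3(k)\ge\sqrt{\varphi}\,(k-1).$$

Our analysis of the two examples is tight: up to a constant factor for the first, and up to an additive constant for the second. We do not determine $\Gamma_d(k)$ itself. In particular, we do not know whether Theorem 1.2 holds with $d=\operatorname{poly}(k)$, or whether $\Gamma_3(k)=O(k)$.

**Roadmap.** Section 2 reviews earlier work, and Section 3 explains the ideas. Section 4 collects the tools. Section 5 proves the polynomial gap, and Section 6 treats third order tensors.

## 2 Related Work

### 2.1 Low-rank Approximation

Song, Woodruff and Zhong [SWZ19] handle non-attainment for classical rank by allowing additive error or a larger output rank. Mahankali, Woodruff and Zhang [MWZ22] give bicriteria algorithms for tensor trains and other networks. Our bounds apply to every algorithm with purely relative error, whatever its running time.

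### 2.2 Limits of Tensor Networks

**Non-closedness.** Cycle rank is also known as tensor ring rank, and as the bond dimension of a periodic matrix product state. Landsberg, Qi and Ye [LQY12] proved that its sublevel sets need not be closed; see also [YL18, BIMPS20, BLF22]. Christandl, Lucia, Vrana and Werner [CLVW20] exploited border bond dimension, with an example on the triangle that separates $2$ from $3$.

**Size of the gap.** If all sites must use the same cores, the W state gives an unbounded gap [CGSW21]. That gap comes from the symmetry constraint, since the W state has cycle rank $2$. For unconstrained cores, we know of no earlier example with an unbounded ratio, and none on the triangle whose ratio stays away from $1$ as $k$ grows.

**Ideas that we use.** Enforcing equalities by a sum of squares in the exponent is due to Strassen [S87], and was extended to networks in [VC17]. Straight lines as unique shortest paths appear in [CE06]. Blocks of zeros were used in [CGLS22] to separate restrictions from degenerations of $2\times2$ matrix multiplication. Lemma 6.1 concerns the quantum max-flow of the bridge graph [GLS24]. Part of its range is covered by Theorem 1.1 of that paper, and the rest falls under its Conjecture 1.4.

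## 3 Technique Overview

**The tensor.** Two modes of the ring must agree on an index $x\in[q^4]$. They are joined by a long arc and a short arc. Every mode on the long arc displays the same label $\sigma\in[q^4]$. Every mode on the short arc displays a coarser label $v(\sigma)\in[q^2]$. One can send $q$ possibilities for $x$ along the long arc and $q^3$ along the short arc. This costs $q^5$ on each.

**Sharing space in the limit.** Treat $x$ as a position and $v$ as a velocity. Paths with different velocities can occupy the same $2q^4$ positions, provided that the weight of every bent path tends to zero.

**Step 1: the long arc.** In an exact decomposition of size $K$, the long arc must divide its $K$ dimensions among the labels. A typical label therefore closes the ring with a matrix of rank $O(K/q^4)$.

**Step 2: the short arc.** Each velocity now gives a subquotient of one common module. We want to show that these subquotients occupy nearly disjoint dimensions. The usual Jordan–Hölder refinement can triple the number of pieces in a filtration with each new velocity, which is too costly for a short arc. We convolve the filtrations instead, so that their lengths add. A rank potential then drops with every velocity.

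**Third order.** We find a limit tensor that vanishes on three very large subspaces. An exact decomposition turns these into a dense triangle-free tripartite graph. The extremal density of such a graph is $1/\varphi$.

## 4 Preliminary

Section 4.1 fixes notation, Section 4.2 discusses filtrations, and Section 4.3 states a theorem from graph theory.

### 4.1 Notations

We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, and $E_{a,b}$ for a matrix unit. All our constructions are real and all our lower bounds are proved over $\mathbb C$, so the theorems hold over both fields. Modes can be padded with zeros to equal size without changing either rank.

**Fact 4.1.** If $\underline{\operatorname{cr}}(A)\le k$, then every flattening of $A$ between an arc of consecutive modes and its complement has rank at most $k^2$. Moreover, $\operatorname{cr}(A)\le k^2$.

*Proof.* For a tensor of cycle rank at most $k$, such a flattening factors through the space of $k\times k$ matrices. The rank bound passes to limits. Successive rank factorizations then give a tensor train with all ranks at most $k^2$ [O11], and a train is a special cycle decomposition. ∎

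### 4.2 Filtrations

A *module* is a finite-dimensional complex vector space $W$ with linear operators $Z_1,\dots,Z_h$. A submodule is a subspace invariant under all of them. A *filtration of length $a$* is a chain of submodules
$$0=F_{-1}\subseteq F_0\subseteq\dots\subseteq F_a=W.$$
Its graded module is $\operatorname{gr}_FW=\bigoplus_{i=0}^a F_i/F_{i-1}$. It induces on a subquotient $L/N$ the filtration $((F_i\cap L)+N)/N$, again of length $a$.

We use the following standard construction.

**Lemma 4.2 (Convolution).** Let $F$ and $G$ be filtrations of $W$ of lengths $a$ and $b$. There is a filtration $F*G$ of length $a+b$ with module isomorphisms
$$\operatorname{gr}_{F*G}W\ \cong\ \bigoplus_i\operatorname{gr}_G(F_i/F_{i-1})\ \cong\ \bigoplus_j\operatorname{gr}_F(G_j/G_{j-1}).$$

*Proof.* For $0\le i\le a$ and $0\le j\le b$, put
$$Q_{ij}=\frac{F_i\cap G_j}{(F_{i-1}\cap G_j)+(F_i\cap G_{j-1})}.$$
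By the Zassenhaus lemma, the second and third modules in the statement are both isomorphic to $\bigoplus_{i,j}Q_{ij}$. In particular, $\sum_{i,j}\dim Q_{ij}=\dim W$.

Define $F*G$ by $H_c=\sum_{i+j\le c}F_i\cap G_j$. The inclusions induce surjective module maps $\bigoplus_{i+j=c}Q_{ij}\to H_c/H_{c-1}$. Summed over $c$, both sides have dimension $\dim W$. So all these maps are isomorphisms. ∎

### 4.3 Triangles in Tripartite Graphs

**Theorem 4.3 (Bondy, Shen, Thomassé and Thomassen [BSTT06]).** If each of the three pairs of parts of a finite tripartite graph has edge density greater than $1/\varphi$, then the graph contains a triangle.

## 5 Polynomial Gap

Sections 5.1 and 5.2 prove one lemma for each arc. Section 5.3 defines the tensor and combines them.

### 5.1 The Long Arc

**Lemma 5.1.** Suppose that

- $n,K\ge1$, $N=K^2+n$, and $\ell\ge(2N+1)^{K+1}$;
- $U^{(j)}_\sigma\in\mathbb C^{K\times K}$ for $j\in[\ell]$ and $\sigma\in[n]$.

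For $y\in\mathbb C^{[n]^\ell}$, define
$$U(y)=\sum_{w\in[n]^\ell}y_w\,U^{(1)}_{w_1}\cdots U^{(\ell)}_{w_\ell},\qquad \chi_\tau(y)=y_{(\tau,\dots,\tau)}.$$
Then there are $y^1,\dots,y^n$ such that

- $\chi_\tau(y^\sigma)=\delta_{\sigma\tau}$ for all $\sigma,\tau$;
- $\sum_\sigma\operatorname{rank}U(y^\sigma)\le K$.

*Proof.* **A normalized case.** First consider $N$ sites carrying $e\times e$ matrices, where $0\le e\le K$, and assume that $\sum_\sigma U^{(j)}_\sigma=I$ for every $j$.

In the product algebra $\mathbb C^{e\times e}\times\mathbb C^n$, put $\widehat U^{(j)}_\sigma=(U^{(j)}_\sigma,e_\sigma)$. Let $L_j$ be the span of the products $\widehat U^{(1)}_{w_1}\cdots\widehat U^{(j)}_{w_j}$, and let $L_0$ be the span of the identity. The elements of $L_N$ are exactly the pairs $(U(y),(\chi_\tau(y))_\tau)$.

Since $\sum_\sigma\widehat U^{(j)}_\sigma$ is the identity, $L_{j-1}\subseteq L_j$. All dimensions lie in $[N]$, so $L_{j-1}=L_j$ for some $j\le N$. This space contains the identity and is closed under right multiplication by
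$$\widehat X=\sum_\sigma\sigma\,\widehat U^{(j)}_\sigma=(X,(1,2,\dots,n)).$$
Hence it contains every polynomial in $\widehat X$.

One such polynomial is the spectral projector for the eigenvalue $\sigma$. It equals $(\Pi_\sigma,e_\sigma)$, where $\Pi_\sigma$ projects onto the generalized $\sigma$-eigenspace of $X$. These projectors lie in $L_N$, and $\sum_\sigma\operatorname{rank}\Pi_\sigma\le e$. This proves the normalized case.

**Finding an interval of constant rank.** In the general case, put $T_j=\sum_\sigma U^{(j)}_\sigma$. For an interval $J$ of sites, let $T(J)$ be the ordered product of these matrices over $J$.

Start with an interval of length $(2N+1)^{K+1}$ and divide it into $2N+1$ equal parts. The rank of $T$ on each part is at least its rank on the whole interval. If it is strictly larger on some part, move to that part and repeat. At most $K$ moves are possible. We therefore reach an interval whose parts $J_0,\dots,J_{2N}$ all have the same rank $e$ as the interval itself. Every product over consecutive parts then has rank $e$.

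**Reduction to the normalized case.** Factor $T(J_{2j})=P_jQ_j$ with inner dimension $e$. For $j\in[N]$, obtain $R^{(j)}_\sigma$ from the product $T(J_{2j-1})$ by replacing its first factor with the core of index $\sigma$ at that site. Put
$$X^{(j)}_\sigma=Q_{j-1}R^{(j)}_\sigma P_j,\qquad X^{(j)}=\sum_\sigma X^{(j)}_\sigma .$$
The product $P_{j-1}X^{(j)}Q_j=T(J_{2j-2})T(J_{2j-1})T(J_{2j})$ has rank $e$, so $X^{(j)}$ is invertible.

Let $Y_0=I$ and $Y_j=X^{(1)}\cdots X^{(j)}$. The matrices $Y_{j-1}X^{(j)}_\sigma Y_j^{-1}$ sum to $I$ over $\sigma$, so the normalized case applies to them.

A word of length $N$ in these matrices corresponds to the vector $y$ that fixes the index at the $N$ chosen sites and sums over the indices at all other sites. This correspondence preserves every $\chi_\tau$. It also expresses $U(y)$ as the normalized product multiplied on the left and right by fixed matrices. Extending it linearly gives vectors $y^\sigma$ with the required values and no larger ranks. ∎

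### 5.2 The Short Arc

The next lemma is the heart of the proof. Its hypotheses say nothing about products that start with $\alpha_i$ and end with $\beta_{i'}$ for $i\ne i'$, so it is not a flattening bound.

**Lemma 5.2.** Suppose that

- $W_0,\dots,W_t$ are complex vector spaces of dimension at most $w$;
- $Z^{(j)}_v:W_{j-1}\to W_j$ are linear maps, for $j\in[t]$ and $v\in[h]$;
- for each $i\in[h]$ there are linear maps $\alpha_i:\mathbb C^n\to W_0$ and $\beta_i:W_t\to\mathbb C^n$ with
$$\beta_iZ^{(t)}_{v_t}\cdots Z^{(1)}_{v_1}\alpha_i=\begin{cases}I_n&\text{if }v_1=\dots=v_t=i,\\0&\text{otherwise.}\end{cases}$$

Then $tw\ge nh(t-h+1)$.

*Proof.* Make $W=\bigoplus_jW_j$ a module by letting $Z_v$ act as $Z^{(j)}_v$ on $W_{j-1}$ and as zero on $W_t$.

**One subquotient for each index.** Let $L_i$ be the submodule generated by the image of $\alpha_i$. Let $N_i\subseteq L_i$ be spanned by the images of those words $Z_{v_s}\cdots Z_{v_1}\alpha_i$ that contain an index other than $i$. This is also a submodule, and it is the direct sum of its intersections with the $W_j$.

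On $P_i=L_i/N_i$, every $Z_v$ with $v\ne i$ is zero. The vectors $Z_i^j\alpha_ie_x$, for $0\le j\le t$ and $x\in[n]$, span $P_i$. They are independent, because $\beta_iZ_i^{t-j}$ kills $N_i\cap W_j$ and sends $Z_i^j\alpha_ie_x$ to $e_x$. Thus $\dim P_i=n(t+1)$, and $P_i$ is generated by $n$ elements over the polynomial ring $\mathbb C[Z_i]$.

This ring is a principal ideal domain, so every subquotient of $P_i$ is also generated by at most $n$ elements. On each subquotient, $Z_i$ therefore has corank at most $n$. For any filtration $F$ of $P_i$ of length $a$, it follows that
$$\operatorname{rank}\big(Z_i\text{ on }\operatorname{gr}_FP_i\big)\ge n(t+1)-n(a+1)=n(t-a). \tag{2}$$

**A rank potential.** For a module $M$, let $\rho_i(M)$ be the rank of the map
$$x\mapsto(Z_ix,Z_{i+1}x,\dots,Z_hx),$$
and put $\rho_{h+1}=0$. Each $\rho_i$ is additive on direct sums, and $\rho_i\ge\rho_{i+1}$. Passing to a graded module cannot increase $\rho_i$, since the rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks.

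**Convolving the filtrations.** Let $G^i$ be the filtration $N_i\subseteq L_i\subseteq W$, which has length $2$. Let $F^0$ be the filtration of length $0$, and define
$$F^i=F^{i-1}*G^i,\qquad M_i=\operatorname{gr}_{F^i}W.$$
Then $M_0=W$, and $F^i$ has length $2i$.

By the first isomorphism of Lemma 4.2, $M_i$ is a graded module of $M_{i-1}$. Hence $\rho_i(M_{i-1})\ge\rho_i(M_i)$.

By the second isomorphism, $M_i$ has $\operatorname{gr}_{F^{i-1}}P_i$ as a direct summand. On this summand, $\rho_{i+1}=0$ and $\rho_i\ge n(t-2i+2)$ by (2). On the other summands, $\rho_i\ge\rho_{i+1}$. Therefore
$$\rho_i(M_{i-1})\ge\rho_{i+1}(M_i)+n(t-2i+2).$$
Summing over $i\in[h]$ gives $\rho_1(W)\ge nh(t-h+1)$. Finally, $\rho_1(W)\le tw$, because all the operators vanish on $W_t$. ∎

### 5.3 Main Result

**Definition 5.3.** Let $q\ge1$, $D=q^2$, $n=q^4$ and $\ell\ge2$. For $\sigma\in[n]$, put $v(\sigma)=\lceil\sigma/D\rceil\in[D]$. The tensor $A_{q,\ell}$ has order $\ell+D+2$ and is indexed by
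$$(\sigma_1,\dots,\sigma_\ell,\ x,\ v_1,\dots,v_D,\ x')\in[n]^\ell\times[n]\times[D]^D\times[n].$$
Its entry is $1$ if
$$\sigma_1=\dots=\sigma_\ell,\qquad v_1=\dots=v_D=v(\sigma_1),\qquad x=x',$$
and is $0$ otherwise.

**Theorem 5.4 (Polynomial gap, formal version of Theorem 1.2).** If $\ell\ge(5q^{10})^{q^5+1}$, then
$$q^4\le\underline{\operatorname{cr}}(A_{q,\ell})\le2q^4\qquad\text{and}\qquad q^5/\sqrt8\le\operatorname{cr}(A_{q,\ell})\le q^5.$$

Theorem 1.2 follows by taking $q=\lfloor(k/2)^{1/4}\rfloor$.

*Proof.* In each decomposition, we write $U$ for the cores on the long arc, $B$ for those indexed by $x$, $V$ for those on the short arc, and $B'$ for those indexed by $x'$.

**Border cycle rank.** The flattening whose rows are indexed by $(\sigma_\ell,x)$ has $n^2$ nonzero rows with disjoint supports. Fact 4.1 gives the lower bound.

For the upper bound, take $\eta>0$ and use the $2n\times2n$ cores
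$$U_\sigma=E_{\sigma,\sigma},\qquad B_x=\sum_{\sigma}\eta^{2v(\sigma)x}E_{\sigma,x},\qquad V_v=\eta^{v^2}\sum_{z=1}^{2n-v}E_{z,z+v},$$
$$B'_{x'}=\sum_\sigma\eta^{-2v(\sigma)x'-Dv(\sigma)^2}E_{x'+Dv(\sigma),\,\sigma}.$$
The trace is nonzero exactly when all the $\sigma_j$ equal some $\sigma$ and $x+\sum_jv_j=x'+Dv$, where $v=v(\sigma)$. It then equals $\eta$ raised to the power
$$\sum_jv_j^2+2v(x-x')-Dv^2=\sum_j(v_j-v)^2 .$$
As $\eta\to0$, the surviving entries are those with every $v_j=v$, and hence $x=x'$. The limit is $A_{q,\ell}$.

**Upper bound on cycle rank.** Identify $x$ with $(x_1,x_2)\in[q]\times[q^3]$. Take
$$U_\sigma=E_{\sigma,\sigma}\otimes I_q,\qquad V_v=E_{v,v}\otimes I_{q^3},\qquad B_x=\sum_\sigma E_{(\sigma,x_1),(v(\sigma),x_2)},\qquad B'_{x'}=B_{x'}^\top.$$
Here $E_{\sigma,\sigma}$ has size $q^4$ and $E_{v,v}$ has size $q^2$. All cores have size $q^5$, and they represent $A_{q,\ell}$ exactly.

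**Lower bound on cycle rank.** Fix a complex decomposition of minimum size $K\le q^5$. Since $2(K^2+n)+1\le5q^{10}$, Lemma 5.1 applies to its long arc. Put $C_\sigma=U(y^\sigma)$. Contracting the long arc of $A_{q,\ell}$ with $y^\sigma$ gives
$$\operatorname{tr}\big(C_\sigma B_xV^{(1)}_{v_1}\cdots V^{(D)}_{v_D}B'_{x'}\big)=\delta_{xx'}\cdot\mathbf 1[v_1=\dots=v_D=v(\sigma)]. \tag{3}$$

The ranks of the $C_\sigma$ sum to at most $K$. So there are $h=\lceil D/2\rceil$ values $i\in[D]$ with
$$\sum_{\sigma:\,v(\sigma)=i}\operatorname{rank}C_\sigma\le2K/D.$$
Each of these sums has $D$ terms. For each such $i$, we can thus choose $\sigma(i)$ with $v(\sigma(i))=i$ and
$$\operatorname{rank}C_{\sigma(i)}\le m:=\lfloor2K/D^2\rfloor.$$

Factor $C_{\sigma(i)}=C_i'C_i''$ with inner dimension $m$. Let every $W_j$ be $\mathbb C^{m\times K}$, and define
$$Z^{(j)}_v(X)=XV^{(j)}_v,\qquad \alpha_i(e_x)=C_i''B_x,\qquad \beta_i(X)=\big(\operatorname{tr}(XB'_{x'}C_i')\big)_{x'\in[n]},$$
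where $v$ and $i$ range over the $h$ chosen values. By (3), Lemma 5.2 applies with $t=D$ and $w=mK$. It gives
$$\frac{2K^2}{D}\ \ge\ DmK\ \ge\ D^2h(D-h+1)\ \ge\ \frac{D^4}{4}.$$
Hence $K^2\ge D^5/8=q^{10}/8$. ∎

## 6 Third Order Tensors

Section 6.1 proves a lemma needed only for the upper bound. Section 6.2 proves the gap.

### 6.1 Reshaping a Matrix

The proof below is a weighted version of the classical dissection of one rectangle into another.

**Lemma 6.1.** Let $a,b,a',b'$ be positive integers with $ab\le a'b'$. There is a surjection $\mathbb R^{a'\times b'}\to\mathbb R^{a\times b}$ of the form $M\mapsto\sum_jP_jMQ_j$ with at most $\lceil\max(a/a',b/b')\rceil+1$ terms.

*Proof.* If $a\le a'$ and $b\le b'$, take a submatrix. Otherwise we may assume $a>a'$ by symmetry. By taking adjoints, it suffices to build an injection of the same form in the opposite direction.

Index the source cells by $0\le x<a$ and $0\le y<b$. Put $s=a-a'$ and $g(x)=\lceil b(a-x)/a'\rceil$. Since $bs/a'\le b'-b$, we have
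$$g(0)\le b',\qquad g(x-a')=g(x)+b,\qquad g(x-s)\le g(x)+b'-b.$$
With $j=\lfloor x/a'\rfloor$, define
$$\pi_0(x,y)=(x-ja',\,y+jb),\qquad \pi_1(x,y)=(x-s,\,y+b'-b).$$

Call a cell *low* if $y<g(x)$, and *high* otherwise. The map $\pi_0$ sends the low cells injectively to target cells $(x',y')$ with $y'<g(x')$. A high cell has $g(x)<b$, and hence $x>s$. So $\pi_1$ sends the high cells injectively to target cells with $y'\ge g(x')$. Together they give an injection $\pi$ on cells.

Now consider the linear map
$$E_{x,y}\mapsto E_{\pi_0(x,y)}+\eta^{2g(x)-2y-1}E_{\pi_1(x,y)},$$
where matrix units outside the target are zero. Its first part is a sum of $\lceil a/a'\rceil$ maps of the form $M\mapsto PMQ$, one for each $j$. Its second part is one more such map, because the weight is a function of $x$ times a function of $y$.

The exponent of $\eta$ is positive on low cells and negative on high cells. After rescaling, the image of each $E_{x,y}$ therefore tends to $E_{\pi(x,y)}$ as $\eta\to0$. These limits are independent, so the map is injective for small $\eta>0$. ∎

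### 6.2 The Golden Ratio Gap

We view a third order tensor as a trilinear form. It has cycle rank at most $k$ exactly when it equals $\operatorname{tr}(UVW)$, where the $k\times k$ matrices $U,V,W$ depend linearly on its first, second and third arguments, respectively.

Let the arguments be $(X,x,\bar x)$, $(Y,y,\bar y)$ and $(Z,z,\bar z)$, each consisting of a $p\times p$ matrix and two vectors of length $p$. Define
$$S_p=\bar z^\top Xy+\bar x^\top Yz+\bar y^\top Zx.$$

**Theorem 6.2 (Third order gap, formal version of Theorem 1.3).** For every $p\ge1$,
$$\underline{\operatorname{cr}}(S_p)=p+1\qquad\text{and}\qquad\sqrt\varphi\,p\le\operatorname{cr}(S_p)\le\sqrt\varphi\,p+O(1).$$

*Proof.* **Border cycle rank.** The first flattening has rank $p^2+2p>p^2$, so Fact 4.1 gives the lower bound. For the upper bound, expand
$$\operatorname{tr}\left[\begin{pmatrix}\eta X&x\\ \bar x^\top&0\end{pmatrix}\begin{pmatrix}\eta Y&y\\ \bar y^\top&0\end{pmatrix}\begin{pmatrix}\eta Z&z\\ \bar z^\top&0\end{pmatrix}\right]=\eta S_p+\eta^3\operatorname{tr}(XYZ). \tag{4}$$
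Divide by $\eta$ and let $\eta\to0$.

**Lower bound on cycle rank.** Take an exact decomposition of size $k$, and set all six vectors to zero. The matrices $U,V,W$ then range over subspaces $\mathcal U,\mathcal V,\mathcal W$ on which $\operatorname{tr}(UVW)$ vanishes identically. Each subspace has dimension $p^2$, because a nonzero $X$, $Y$ or $Z$ gives a nonzero slice of $S_p$.

Choose generic real numbers $\lambda_a,\mu_b,\nu_c$ for $a,b,c\in[k]$. Give the positions of $U_{ab}$, $V_{bc}$ and $W_{ca}$ the weights
$$\lambda_a-\mu_b,\qquad \mu_b-\nu_c,\qquad \nu_c-\lambda_a.$$
The *leading position* of a nonzero matrix is its nonzero position of largest weight. By Gaussian elimination, each of the three subspaces has exactly $p^2$ leading positions. Use these as the edges of a tripartite graph with parts of size $k$.

Suppose the leading positions of some $U\in\mathcal U$, $V\in\mathcal V$ and $W\in\mathcal W$ form a triangle. Every term $U_{ab}V_{bc}W_{ca}$ of the trace has total weight zero. Any nonzero term other than this triangle would have strictly smaller weight, which is impossible. The trace thus has exactly one nonzero term, a contradiction.

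The graph is therefore triangle-free. Theorem 4.3 gives $p^2/k^2\le1/\varphi$.

**Upper bound on cycle rank.** We may assume that $p$ is large. Put $k_0=\lceil\sqrt\varphi\,p\rceil+2$ and $r=\lfloor k_0/\varphi\rfloor$. Consider the following subsets of $[k_0]^2$:
$$\Omega_1=\{(a,b):a>r\text{ or }b>r\},\qquad\Omega_2=\{(b,c):b\le r\},\qquad\Omega_3=\{(c,a):a\le r\}.$$
They contain no triangle. The sets $\Omega_2$ and $\Omega_3$ are rectangles of area $rk_0\ge p^2$. The set $\Omega_1$ is a disjoint union of two rectangles, of total area
$$k_0^2-r^2\ge k_0^2/\varphi\ge p^2+2p.$$
So a $p\times p$ matrix can be split into two blocks of columns whose areas are at most those of these two rectangles.

All four rectangles have sides $\Theta(p)$. By Lemma 6.1, for each $i$ there is a surjection $M\mapsto\sum_{j=1}^{w}P_{ij}MQ_{ij}$, with $w=O(1)$, from the matrices supported on $\Omega_i$ onto $\mathbb R^{p\times p}$. Let $\iota_i$ be a linear right inverse.

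For $u\in\mathbb R^p$, let $Q_i(u)$ be the $k_0\times w$ matrix with columns $Q_{ij}u$, and let $P_i(u)$ be the $w\times k_0$ matrix with rows $u^\top P_{ij}$. Take
$$U=\begin{pmatrix}\iota_1(X)&Q_3(x)\\P_2(\bar x)&0\end{pmatrix},\quad V=\begin{pmatrix}\iota_2(Y)&Q_1(y)\\P_3(\bar y)&0\end{pmatrix},\quad W=\begin{pmatrix}\iota_3(Z)&Q_2(z)\\P_1(\bar z)&0\end{pmatrix}.$$
As in (4), the trace of $UVW$ has four terms. The term $\operatorname{tr}(\iota_1(X)\iota_2(Y)\iota_3(Z))$ is zero, because the supports contain no triangle. The next term is
$$\operatorname{tr}\big(\iota_1(X)Q_1(y)P_1(\bar z)\big)=\sum_j\bar z^\top P_{1j}\,\iota_1(X)\,Q_{1j}\,y=\bar z^\top Xy,$$
and the last two are likewise $\bar x^\top Yz$ and $\bar y^\top Zx$. Hence $\operatorname{cr}(S_p)\le k_0+w=\sqrt\varphi\,p+O(1)$. ∎
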